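# A Short Proof of the Steady-State Theorem for Age-Structured Fisheries with Concave Stationary Recruitment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** This note gives a short, self-contained proof of the steady-state theorem of Da Rocha and Gutiérrez (2009a) for a Baranov fishery with any number of cohorts. The assumptions are that the oldest cohort's yield per recruit increases with fishing mortality, that stationary recruitment is smooth, decreasing and concave, and that the first unit of effort is profitable. Three results are obtained. First, with increasing convex costs, the stationary first order conditions have exactly one solution with a positive stock. Its fishing mortality falls, and its recruitment rises, with the discount factor. Second, without costs a solution exists exactly when the discount factor exceeds a threshold, and it equals $F_{msy}$ when the objective is undiscounted yield. Third, uniqueness can fail if the first assumption is imposed only on total yield per recruit.

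## 1 Introduction

Stock assessment follows a fish population cohort by cohort. Catches obey the equation of Baranov (1918), and stationary populations are found by combining per-recruit quantities with a stock-recruitment relationship, as in Beverton and Holt (1957) and Shepherd (1982).

Optimal harvesting has been studied in several models of this kind. Getz (1985) treats the case in which each age class can be controlled separately. Tahvonen (2009) analyzes steady states and pulse fishing in a generic age-structured model. Da Rocha and Gutiérrez (2009a), hereafter DG, use the cohort model of Virtual Population Analysis. Their Proposition 3 gives conditions under which the optimal stationary conditions have a unique solution, monotone in the discount factor. Their Proposition 4 identifies the solution for undiscounted yield with $F_{msy}$, a reference point also studied in Da Rocha and Gutiérrez (2009b). Da Rocha, Gutiérrez and Cerviño (2012) take the approach to mixed fisheries.

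The only earlier proof of this theorem that I know is that of DG. They reduce the stationary conditions to one equation and sign the derivatives of its four terms with the help of a lemma on the catch function. They then differentiate the equation totally with respect to the discount factor.

The idea of reducing to one monotone equation is theirs, and I keep it. The simplification comes from grouping that equation by age. Recruitment feedback then enters the marginal value of every cohort through a single function $K$, and the uniqueness proof needs only one inequality for its derivative, $K'\ge K^2-qK$. The effect of discounting can be read off the formula for $K$ without differentiating. No result of DG is used.

One hypothesis calls for care. DG state that a sum over ages of yields per recruit is increasing, whereas their proof uses this property for each age. The version with only the sum is false, as Section 3.2 shows. I prove the age-by-age version, and need the hypothesis only for the oldest age.[^1]

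Section 2 describes the population. Section 3 derives the stationary conditions and states the results, and Section 4 concludes. Proofs are in the Appendix.

[^1]: The formulas in my copy of DG were only partly legible. I therefore derive the stationary conditions from their optimization problem, and my account of their proof rests on its prose.

## 2 The Age-Structured Model

Age $a=1,\dots,A$ has selectivity $p_a\ge0$, natural mortality $m_a\ge0$, weight $\omega_a>0$ and maturity $\mu_a\ge0$, with some $\mu_a>0$. Under fishing mortality $F_t$, abundances follow

$$N^{a+1}_{t+1}=e^{-p_aF_t-m_a}N^a_t,\qquad N^1_{t+1}=\Psi(SSB_t),\qquad SSB_t=\sum_a\mu_a\omega_aN^a_t,\tag{1}$$

where $\Psi$ is positive and continuously differentiable on $(0,\infty)$. DG also include random shocks. These do not appear in their stationary conditions and are omitted here.

Baranov's yield per fish, in its usual integral form, is

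$$y_a(F)=\omega_ap_aF\int_0^1e^{-z\tau}d\tau=\omega_a\Big(1-e^{-z}-m_a\int_0^1e^{-z\tau}d\tau\Big),\qquad z=p_aF+m_a.\tag{2}$$

The second expression follows from $p_aF=z-m_a$. It shows that $y_a'>0>y_a''$ whenever $p_a>0$.

### 2.1 Stationary Populations

At a constant rate $F$, a recruit reaches age $a$ with probability

$$\phi_a(F)=\exp\Big(-q_aF-\sum_{i<a}m_i\Big),\qquad q_a=\sum_{i<a}p_i.$$

Write $q=q_A$, so that $q_a\le q$ for all $a$. Spawning biomass per recruit is $S(F)=\sum_a\mu_a\omega_a\phi_a(F)$, and stationary recruitment $N$ solves

$$N=\Psi\big(NS(F)\big).\tag{3}$$

As in Section 2.1 of DG, $F$ ranges from zero to the collapse rate $\bar F<\infty$. That is, (3) has a positive solution for $F\in[0,\bar F)$, and recruitment tends to zero as $F\to\bar F$.[^2] The reference point $F_{msy}$ maximizes the stationary yield $N\sum_ay_a\phi_a$ on this range.

[^2]: This convention adds nothing to hypothesis ii) below. Equation (3) has a positive solution exactly when $S(F)$ is a value of $B/\Psi(B)$, so such rates form an interval. Suppose ii) holds on that interval. It is bounded, because $N$ is positive, decreasing and concave. If $N$ had a positive limit at the right endpoint, that limit would solve (3). Then (9) would give $\Psi'S<1$ there, and the implicit function theorem would continue the solution past the endpoint.

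## 3 Optimal Harvesting

Let $\pi_a\ge0$ be the prices and $\beta\in(0,1]$ the discount factor. The cost $C$ is differentiable, convex and nondecreasing. As in the theorem of DG, the precautionary biomass constraint is taken to be slack. The Lagrangian for discounted profit is

$$\sum_t\beta^t\Big\{\sum_a\pi_ay_a(F_t)N^a_t-C(F_t)+\lambda_t\big[\Psi(SSB_t)-N^1_{t+1}\big]\Big\},$$

where the abundances of ages $a\ge2$ are eliminated through (1).

For $i<a$, equation (1) gives $\partial N^a_{t+a-i}/\partial F_t=-p_iN^a_{t+a-i}$. The discounted loss of age-$a$ fish therefore carries the weight

$$b_a=\sum_{i<a}\beta^{a-i}p_i\in[0,q_a].$$

Differentiating with respect to $F_t$ and $N^1_{t+1}$ and dropping time indices gives

$$\sum_a\pi_ay_a'N^a-C'=\sum_ab_a\,(\pi_ay_a+\lambda\Psi'\mu_a\omega_a)\,N^a,\tag{4}$$

$$\lambda=\sum_a\beta^a\,(\pi_ay_a+\lambda\Psi'\mu_a\omega_a)\,\phi_a,\tag{5}$$

$$N^a=\phi_aN,\qquad N=\Psi(NS),\tag{6}$$

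with $\Psi'$ evaluated at $NS$. These are the optimal stationary conditions, numbered (25)–(28) in DG. They are also used as they stand at $\beta=1$. A *solution* always means one with $N>0$.

Like the theorem of DG, the results below concern this system. They do not compare stationary with pulse fishing, for which see Da Rocha, Gutiérrez and Antelo (2012).

### 3.1 The Stationary Solution

Throughout, "increasing" and "decreasing" are meant strictly. The hypotheses on $[0,\bar F)$ are:

**i)** $y_A\phi_A$ is increasing in $F$.

**ii)** For each $F$, equation (3) has a unique positive solution $N(F)$, and $N$ is twice differentiable, decreasing and concave.

**iii)** Marginal profit per recruit is positive at $F=0$, that is, $\sum_a\pi_ay_a'(0)\phi_a(0)>C'(0)/N(0)$.

Define

$$S_\beta=\sum_a\beta^a\mu_a\omega_a\phi_a,\qquad Q_\beta=\sum_ab_a\mu_a\omega_a\phi_a,\qquad K=\frac{\Psi'Q_\beta}{1-\Psi'S_\beta}.$$

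At $\beta=1$ we have $S_1=S$ and $Q_1=-S'$. The function $K$ measures the discounted loss of future recruits caused by extra fishing today.

**Lemma 1** *Under ii), $K$ is well defined and continuous on $[0,\bar F)$, and the solutions of (4)–(6) correspond one to one to the zeros $F$ of*

$$D(F,\beta)=\sum_a\pi_ad_a-\frac{C'}{N},\qquad d_a=\phi_a\big[y_a'-(b_a+\beta^aK)\,y_a\big].\tag{7}$$

*For $F>0$, $K$ is positive and nondecreasing in $\beta$, and its derivative in $F$ satisfies*

$$K'\ge K^2-qK.\tag{8}$$

**Proof.** See Appendix. ∎

The term $d_a$ is the marginal yield of age $a$ net of the future yield given up. Inequality (8) allows $K$ to fall as $F$ rises, but too slowly to make this term grow.

**Lemma 2** *Under i) and ii), $d_a$ is decreasing in $F$ for every age with $p_a>0$.*

**Proof.** See Appendix. ∎

The main result is Proposition 3 of DG, under their standing assumption that cost rises with fishing mortality.

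**Proposition 1** *Suppose that i)–iii) hold and that $C$ is increasing. Then:*

*a) For each $\beta\in(0,1]$, the system (4)–(6) has exactly one solution.*

*b) Its fishing mortality $F_{ss}$ is decreasing in $\beta$.*

*c) Its recruitment $N(F_{ss})$ is increasing in $\beta$.*

**Proof.** See Appendix. ∎

When fishing is free, enough impatience rules out a stationary solution with a positive stock. This is the familiar phenomenon described by Clark (1973) for biomass models.

**Proposition 2** *Suppose that i)–iii) hold and that $C=0$. There is $\beta_0\in(0,1)$ such that (4)–(6) has a solution if and only if $\beta>\beta_0$. Statements a)–c) hold on $(\beta_0,1]$.*

**Proof.** See Appendix. ∎

The last statement contains Proposition 4 of DG.

**Proposition 3** *Let $\beta=1$, $C=0$ and $\pi_a=1$ for all $a$. Then (4)–(6) are the first order conditions for $F_{msy}$. If i)–iii) hold, $F_{ss}$ is the unique global maximizer of stationary yield, so $F_{ss}=F_{msy}$.*

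**Proof.** See Appendix. ∎

### 3.2 Total Yield per Recruit Is Not Enough

Take $A=4$, $\beta=1$, unit prices, no natural mortality and, for $0<\varepsilon<1$,

$$p=(0,1,1,1),\quad\omega=(1,7,4,16),\quad\mu=(0,0,0,1),\quad\Psi(B)=\frac{B}{16\varepsilon+B},\quad C(F)=\varepsilon F.$$

Put $x=e^{-F}$. Then $S=16x^2$ and $N=1-\varepsilon e^{2F}$, so ii) holds. Total yield per recruit is $R=(1-x)(7+4x+16x^2)$. It is increasing in $F$, because $R'(F)=3x(1-4x)^2$.

At $\beta=1$, equation (9) in the Appendix gives $K=-N'/N$, so

$$ND=NR'+N'R-\varepsilon.$$

For small $\varepsilon$ this expression has the following signs:

- It is positive at $F=0$, which is iii).
- It is negative at $F=\ln4$, where $R'=0$.
- It is positive at $F=\ln8$, where it tends to $3/32$ as $\varepsilon\to0$.
- It is negative near $\bar F$, where $N\to0$.

Hence there are at least three solutions, and i) cannot be replaced by monotonicity of $R$.

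With $\varepsilon=1/2$ the same fishery satisfies i)–iii), since $x>1/\sqrt2>2/3$ and $y_4\phi_4=16x^2(1-x)$. So the hypotheses are consistent.

## 4 Conclusions

Under i)–iii), the net marginal yield of each fished cohort falls with both fishing mortality and the discount factor. Uniqueness and the comparative statics follow at once. Existence is decided at the collapse rate. It always holds with increasing convex costs, and it requires enough patience when fishing is free.

## A Appendix

### Proof of Lemma 1

The function $Q_1$ is either positive everywhere or identically zero. In the second case $S$, and hence $N$, would be constant, so $Q_1>0$. Differentiating (3) gives $N'=\Psi'(N'S-NQ_1)$. Since $N'\le0$,

$$\Psi'=\frac{-N'}{-N'S+NQ_1}\in[0,1/S).\tag{9}$$

As $S_\beta\le S$, we have $1-\Psi'S_\beta>0$. So $K$ is continuous, and (5) has the unique solution

$$\lambda=\frac{\sum_a\beta^a\pi_ay_a\phi_a}{1-\Psi'S_\beta}.$$

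Thus $\lambda\Psi'Q_\beta=K\sum_a\beta^a\pi_ay_a\phi_a$, and (4) divided by $N$ reads $D=0$.

For $F>0$, hypothesis ii) gives $N'<0$. Put $u=-N/N'>0$. Then (9) says $1/\Psi'=S+uQ_1$, so

$$K=\frac{Q_\beta}{W},\qquad W=(S-S_\beta)+uQ_1.\tag{10}$$

Both $Q_\beta$ and $W$ are positive. Since $Q_\beta$ and $S_\beta$ are nondecreasing in $\beta$, so is $K$.

Concavity of $N$ gives $u'=-1+NN''/(N')^2\le-1$. The functions $S-S_\beta$, $Q_1$ and $Q_\beta$ are nonnegative combinations of the $\phi_a$, and $-q\phi_a\le\phi_a'\le0$. Therefore $Q_\beta'\ge-qQ_\beta$ and $W'\le-Q_1\le-Q_\beta$. It follows that

$$K'=\frac{Q_\beta'}{W}-K\frac{W'}{W}\ge-qK+K^2.\qquad∎$$

### Proof of Lemma 2

Let $F>0$ and put $k=\beta^aK$. By (8) and $\beta\le1$,

$$-k'\le qk-k^2\le q^2/4.$$

Hypothesis i) gives $p_A>0$ and $qy_A\le y_A'$. Concavity gives $y_A'\le y_A/F$. Hence $qF\le1$.

*The oldest age.* Using $(y_A\phi_A)'\ge0$ and $y_A'\ge qy_A$,

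$$d_A'=\phi_A\,(y_A''-qy_A'-k'y_A)-(b_A+k)(y_A\phi_A)'\le\phi_A\big(y_A''-\tfrac34q^2y_A\big)<0.$$

*Ages $a<A$.* For $\tau\in(0,1]$ put $\sigma=q_a+p_a\tau\in(0,q]$ and $\eta=b_a+p_a\tau$. By the first expression in (2),

$$d_a=\omega_ap_a\phi_a(0)\int_0^1e^{-m_a\tau}\,e^{-\sigma F}\big[1-(\eta+k)F\big]\,d\tau.$$

The derivative in $F$ of $e^{-\sigma F}[1-(\eta+k)F]$, multiplied by $e^{\sigma F}$, is

$$-\sigma-(1-\sigma F)\eta+\sigma kF-k-k'F\;\le\;-\sigma+Fk(\sigma-k)\;\le\;-\sigma+\tfrac14F\sigma^2\;<\;0.$$

Here we used $-k'\le qk-k^2$ and $\sigma F\le qF\le1$. Integrating over $\tau$ gives $d_a'<0$. ∎

### Proof of Proposition 1

Ages with $p_a=0$ have $d_a=0$, and by iii) some age has $\pi_ap_a>0$. The ratio $C'/N$ is continuous and nondecreasing. By Lemmas 1 and 2, $D$ is therefore continuous and decreasing in $F$.

Hypothesis iii) says that $D(0,\beta)>0$. As $F\to\bar F$, the $d_a$ are bounded above, $C'$ is bounded away from zero and $N\to0$. So $D\to-\infty$. Hence $D$ has exactly one zero, which is positive. This proves a).

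For fixed $F>0$, each coefficient $b_a+\beta^aK$ increases with $\beta$, so $D$ decreases with $\beta$. If $\beta<\tilde\beta$, then $D(F_{ss}(\beta),\tilde\beta)<0$, and so $F_{ss}(\tilde\beta)<F_{ss}(\beta)$. This proves b). Statement c) follows because $N$ is decreasing. ∎

### Proof of Proposition 2

In the preceding proof only the limit of $D$ at $\bar F$ changes. Call this limit $L(\beta)$. A zero exists if and only if $L(\beta)<0$.

As $F\to\bar F$ we have $u\to0$, because $N\to0$ and $-N'$ is positive and nondecreasing. If $\beta=1$, then $K=1/u\to\infty$ and $L(1)=-\infty$. If $\beta<1$, then (10) gives $K\to Q_\beta(\bar F)/(S-S_\beta)(\bar F)$.

Substituting this limit in (7) shows that $L$ is finite, continuous and decreasing on $(0,1)$. It tends to $\sum_a\pi_a\phi_a(\bar F)y_a'(\bar F)>0$ as $\beta\to0$, and to $-\infty$ as $\beta\to1$. Take $\beta_0$ to be its zero. ∎

### Proof of Proposition 3

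Put $R=\sum_ay_a\phi_a$. At $\beta=1$ we have $b_a\phi_a=-\phi_a'$, so (4) and (5) become

$$NR'+\lambda\Psi'NS'=0,\qquad\lambda=R+\lambda\Psi'S.$$

These are the Lagrange conditions for maximizing $NR$ subject to (3).

Under i)–iii), equation (9) gives $K=-N'/N$, so $(NR)'=N\,D(F,1)$. By the two preceding proofs, this is positive for $F<F_{ss}$ and negative for $F>F_{ss}$. ∎
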